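# Mode estimation on matrix manifolds: Convergence under rank degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthonormal frames and linear subspaces are common forms of data, and the modes of their distribution serve as cluster centers and robust averages. Sasaki, Hirayama and Kanamori (2022) proposed fixed-point iterations for finding these modes. They stated that the iterates converge if the gradient model has finitely many zeros and the matrices being normalized have full rank. Other analyses of such iterations need full rank in the limit, strong convexity, or a modified update. In this paper, we prove convergence without these conditions for a class of kernels that includes the exponential kernel. On the oblique and Grassmann manifolds, the result holds for every data set. On the Stiefel manifold, it holds with probability one over the data, simultaneously for all coefficients, bandwidths and admissible initial points. For arbitrary Stiefel data, we also prove linear convergence for almost every coefficient vector. Finally, we construct smooth counterexamples to the earlier theorem on every Stiefel manifold other than the spheres and $\mathrm O(2)$. This determines exactly the dimensions in which a condition on the data is needed.

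## 1 Introduction

Rigid motions, directions and subspaces are naturally represented by points of matrix manifolds. A standard way to cluster such data is to move each sample uphill along an estimated density gradient and to group the samples that reach the same point. This procedure makes sense only if the moving points converge.

Building on the direct gradient estimator of Ashizawa et al. (2017), Sasaki et al. (2022) derived simple updates of this kind. Each forms a weighted sum from the data and normalizes it back to the manifold. Their Theorems 1 and 2 assert monotonic ascending and convergence. However, the assumptions concern the zeros of the fitted model and the entire trajectory, so they are hard to check in advance. Flat maxima and saddles were left as an open problem.

Flat critical sets can be handled with the Łojasiewicz inequality. Matrix manifolds pose a second difficulty: normalization is discontinuous at rank-deficient matrices. The weighted sums may therefore converge while the iterates do not.

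This paper addresses both difficulties for the original updates.

- We prove convergence while allowing the rank to drop along the trajectory or in the limit. For analytic kernels, no assumption on the zeros is needed (Theorems 1 and 2).
- On the Stiefel manifold we use one condition, which involves only the data. It holds almost surely for every sample size (Theorem 3).
- For arbitrary Stiefel data, almost every coefficient vector gives linear convergence (Theorem 4).
- The condition on the data cannot simply be deleted. In particular, Theorem 2 of Sasaki et al. (2022) is false as stated (Theorem 5).

**Notations:** We write $\langle A,B\rangle=\mathrm{tr}(A^\top B)$, and $\|\cdot\|$ is the associated norm. Coordinate vectors and matrix units are $e_j$ and $E_{jk}$. For $d_1\ge d_2$, the Stiefel manifold is $\mathrm{St}=\mathrm{St}(d_1,d_2)=\{X\in\mathbb R^{d_1\times d_2}:X^\top X=I\}$. The oblique manifold $\mathrm{Ob}$ consists of the $d_1\times d_2$ matrices with unit columns. The Grassmann manifold $\mathrm{Gr}$ consists of the column spans of elements of $\mathrm{St}$, and functions on it are regarded as functions on $\mathrm{St}$. The positive constants $c,C$ may change between lines but never depend on the iteration index $\tau$.

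## 2 Problem setup and related work

**Problem setup:** We are given samples $X_1,\dots,X_n$ on one of these manifolds, coefficients $a_i$, and a profile $\varphi$ with derivative $\phi$. Throughout, we keep the two basic assumptions of Sasaki et al. (2022):

- **(A1)** All $a_i$ are nonnegative.
- **(A2)** $\varphi:\mathbb R\to\mathbb R$ is convex, nondecreasing and continuously differentiable.

A bandwidth $\sigma$ is absorbed by replacing $\varphi(t)$ with $\sigma^2\varphi(t/\sigma^2)$. Define
$$f(X)=\sum_{i=1}^n a_i\varphi(u_i(X)),\qquad u_i(X)=\begin{cases}\langle X,X_i\rangle&\text{on St and Ob},\\ \|X_i^\top X\|^2&\text{on Gr}.\end{cases}$$
The gradient model $g$ is the Riemannian gradient of $f$, halved on $\mathrm{Gr}$. Monotonic ascending means that $f$ does not decrease along the iterates $X(\tau)$. Put $S_0=\{X:f(X)\ge f(X(0))\}$.

**Related work:** With the matrices $Z(\tau)$ and $Y(\tau)$ of Section 3, Sasaki et al. (2022) additionally assume:

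- **(A3)** On $\mathrm{Gr}$, $\mathrm{tr}(X^\top YX)\le\mathrm{tr}\{(X^\top Y^2X)^{1/2}\}$ at every step.
- **(B1)** All $a_i$ are positive.
- **(B2)** The model $g$ has finitely many zeros in $S_0$, counted as subspaces on $\mathrm{Gr}$.
- **(B3)** Every $Z(\tau)$, or every $Y(\tau)$, has full rank.

Their proof follows Li et al. (2007) and treats the smallest singular value of $Z(\tau)$ as bounded away from zero. This does not follow from (B3). They also study positive definite matrices. That update is a weighted Euclidean mean shift with no rank condition, and we do not revisit it.

For Euclidean mean shift, Yamasaki and Tanaka (2023) replace (B2) by the Łojasiewicz property. The Stiefel update is an instance of the generalized power method (Journée et al., 2010). Its convergence analyses assume that the gradient keeps full rank uniformly or at accumulation points, or else they shift or safeguard the step (Li and Zhang, 2019; R.-C. Li, 2023; Solari, 2026). Strong convexity is another sufficient condition (Aktaş and Kroer, 2025), but here it requires at least $d_1d_2$ nonzero coefficients.

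The convergence of the *weights* in our analysis follows a known argument for difference-of-convex algorithms (Le Thi et al., 2018; see also Attouch and Bolte, 2009). Theorem 1 and the Grassmann case also use only standard tools. Our main contribution is the passage from weights to iterates when normalization degenerates.

## 3 Mode seeking on matrix manifolds

This section recalls the updates of Sasaki et al. (2022) and specifies them at singular steps. Write $u_i(\tau)=u_i(X(\tau))$, and define the weights $w_i(\tau)=a_i\phi(u_i(\tau))$.

### 3.1 Update rules on St and Ob

Let $Z(\tau)=\sum_iw_i(\tau)X_i=\nabla f(X(\tau))$. The Stiefel rule is
$$X(\tau+1)=Z(\tau)\{Z(\tau)^\top Z(\tau)\}^{-1/2}.\tag{1}$$
This polar factor maximizes $\langle Z(\tau),\cdot\rangle$ over $\mathrm{St}$. If $Z(\tau)$ is rank deficient, we allow *any* maximizer. Every maximizer $X$ of $\langle Z,\cdot\rangle$ satisfies $Z=X(Z^\top Z)^{1/2}$.

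On $\mathrm{Ob}$, the columns are updated by
$$x_j(\tau+1)=z_j(\tau)/\|z_j(\tau)\|.\tag{2}$$
If $z_j(\tau)=0$, we leave the $j$-th column unchanged.

### 3.2 Update rule on Gr

With $Y(\tau)=\sum_iw_i(\tau)X_iX_i^\top$, the rule is
$$X(\tau+1)=Y(\tau)X(\tau)\{X(\tau)^\top Y(\tau)^2X(\tau)\}^{-1/2}.\tag{3}$$
At a singular step, we allow any maximizer of $\langle Y(\tau)X(\tau),\cdot\rangle$ over $\mathrm{St}$.

## 4 Convergence analysis

### 4.1 Ascent and convergence on St, Ob and Gr

We first record that ascent needs only the basic assumptions.

**Theorem 1.** *Under (A1) and (A2), each of the rules (1)–(3) has the monotonic ascending property. Moreover, $w(\tau+1)-w(\tau)\to0$ and $g(X(\tau))\to0$. Assumption (A3) always holds.*

Section A contains the proof. For convergence, we allow the following alternative to (B2):

- **(L)** The function $\phi$ is locally Lipschitz. For some $\theta\in[1/2,1)$, every $\bar X\in S_0$ has a neighborhood on which $|f(X)-f(\bar X)|^\theta\le C\|g(X)\|$.

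This inequality holds for continuously differentiable subanalytic functions (Kurdyka and Parusiński, 1994), and compactness gives a common exponent. Hence (L) is automatic, for all data and coefficients, if $\varphi$ is real analytic or piecewise polynomial.

On $\mathrm{St}$, we say that the data are in **general position** if the following holds for every $w\in[0,\infty)^n$ with $Z=\sum_iw_iX_i\ne0$:
$$BZ^\top=0,\quad Z^\top B=0,\quad \langle B,X_i\rangle=0\text{ whenever }w_i>0\quad\Longrightarrow\quad B=0.\tag{4}$$
This is a transversality condition, similar to nondegeneracy in semidefinite programming (Alizadeh et al., 1997). It allows $Z$ to be singular.

**Theorem 2.** *Assume (A1), (A2), and at least one of (B2) and (L). Then $w(\tau)$ converges. Furthermore, $X(\tau)$ converges to a zero of $g$ in each of the following cases:*

1. *On $\mathrm{Ob}$, with no further assumption.*
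2. *On $\mathrm{Gr}$, if $\phi>0$ and $Y(0)X(0)$ has full column rank. Under (B2) alone, convergence refers to the subspaces.*
3. *On $\mathrm{St}$, if $\phi$ is strictly increasing where it is positive, $Z(0)\ne0$, and the data are in general position.*

*Suppose that (L) holds, and that we are in case 2, or in case 3 with $\phi'\ge c>0$ almost everywhere on $[-d_2,d_2]$. Then $\sum_\tau\|X(\tau+1)-X(\tau)\|<\infty$. The distance to the limit decays geometrically if $\theta=1/2$, and is $O(\tau^{-(1-\theta)/(2\theta-1)})$ otherwise.*

The proof is in Section B. Under the usual sampling model, the condition on the data holds automatically.

**Theorem 3.** *For all $n$, $d_1$ and $d_2$, almost every data set in $\mathrm{St}(d_1,d_2)^n$ is in general position. If $d_2=1$ or $d_1=d_2=2$, every data set is.*

See Section C for the proof. Consider the exponential kernel and samples drawn independently from any density. With probability one, all three iterations then converge for all nonnegative coefficients, all bandwidths, and all initial points at which the first step is nonsingular. The exceptional set does not depend on the coefficients or the bandwidth. This matters because both are learned from the same data.

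**A singular limit:** General position does not force a full-rank limit. On $\mathrm{St}(3,3)$, take $X_1=I$ and $X_2=\mathrm{diag}(G_\alpha,-1)$, where $G_\alpha$ is the plane rotation by $\alpha\in(0,\pi/3)$. Let $\phi=\exp$, $a=(1,e^2)$ and $X(0)=X_1$.

The ratio $\ell=\log(w_1/w_2)$ starts at $2-2\cos\alpha>0$. Whenever $\ell>0$, the matrix $Z$ is nonsingular and the next ratio satisfies
$$0<\ell^+=\frac{2(1-\cos\alpha)(w_1-w_2)}{|w_1+w_2e^{\mathrm i\alpha}|}\le\frac{1-\cos\alpha}{\cos(\alpha/2)}\,\ell<0.6\,\ell .$$
Thus $Z_{33}=w_1-w_2\to0$, and the limit is singular. Condition (4) holds, because at a singular $Z$ the only candidates for $B$ are multiples of $E_{33}$. Every nearby pair of samples is orthogonally equivalent to a pair of this form. Singular limits therefore occur on an open set of data.

### 4.2 Linear convergence on St for arbitrary data

Structured data may violate (4). In that case, genericity can be placed on the coefficients.

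**Theorem 4.** *Fix any data on $\mathrm{St}$, assume (A2), and let $\phi$ be positive and locally Lipschitz. For almost every $a\in(0,\infty)^n$, every sequence generated by (1) with nonsingular steps converges geometrically to a zero of $g$. Moreover, $\lim Z(\tau)$ has full rank.*

Neither (B2) nor a Łojasiewicz inequality is assumed here. The proof, in Section D, adapts the dimension-counting idea used for generic semialgebraic optimization by Drusvyatskiy et al. (2016).

## 5 Nonconvergence in mode estimation

This section shows that general position cannot be deleted from Theorem 2, and that Theorem 4 does not extend to all coefficients.

**Theorem 5.** *Let $d_1\ge3$ and $2\le d_2\le d_1$. There exist data on $\mathrm{St}(d_1,d_2)$, positive coefficients, a $C^\infty$ profile with $\phi>0$ and $\phi'>0$, and an initial point with the following properties:*

1. *Every $Z(\tau)$ has full rank.*
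2. *The critical points of $f$ in $S_0$ are nondegenerate and finite in number.*
3. *The even and odd iterates of (1) converge to two different points.*

Section E gives the construction. It satisfies (A1), (A2) and (B1)–(B3), so it refutes the Stiefel case of Theorem 2 in Sasaki et al. (2022). It also satisfies (L) with $\theta=1/2$.

Together with Theorem 3, this gives an exact dichotomy: *case 3 of Theorem 2 is valid for all data if and only if $d_2=1$ or $d_1=d_2=2$.*

## 6 Conclusion

We proved that mode seeking on the oblique, Grassmann and Stiefel manifolds converges without isolated critical points or full-rank limits. For Stiefel data, we gave an almost surely valid condition and identified the dimensions in which it can be omitted. As in the earlier work, the limit is a zero of the gradient model and need not be a maximum.

For the exponential kernel, one case remains open: the Stiefel manifold when the data and the coefficients are both exceptional. The profile in Theorem 5 is not analytic. Settling this case may require a discrete, nonsmooth counterpart of the recent non-oscillation theorem for analytic gradient flows (arXiv:2612.21513).

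# Supplementary Material

A superscript $+$ denotes the next iterate, and $\Delta X=X^+-X$. We repeatedly use the fact that a bounded sequence converges if its increments tend to zero and it has finitely many accumulation points.

## A Proof of Theorem 1

Let $D(u',u)=\varphi(u')-\varphi(u)-\phi(u)(u'-u)\ge0$. Then
$$f(X^+)-f(X)=\sum_iw_i(u_i^+-u_i)+\sum_ia_iD(u_i^+,u_i).\tag{5}$$
On $\mathrm{St}$ and $\mathrm{Ob}$, the first sum is $\langle Z,\Delta X\rangle\ge0$, because $X^+$ maximizes $\langle Z,\cdot\rangle$. On $\mathrm{Gr}$, it equals
$$\|Y^{1/2}\Delta X\|^2+2\langle YX,\Delta X\rangle\ge\|Y^{1/2}\Delta X\|^2.\tag{6}$$
Here $\langle YX,\Delta X\rangle\ge0$ by maximality, and this inequality is exactly (A3).

Thus $f(X(\tau))$ is nondecreasing and bounded, so both sums in (5) tend to zero. The function $D$ is continuous on $[-d_2,d_2]^2$ and vanishes only where $\phi(u')=\phi(u)$. Compactness gives $\Delta w\to0$.

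Define $s_\tau=\|\Delta w\|$ on $\mathrm{St}$ and $\mathrm{Ob}$, and $s_\tau=\|\Delta w\|+\|Y^{1/2}\Delta X\|$ on $\mathrm{Gr}$. We have shown that $s_\tau\to0$.

On $\mathrm{St}$ and $\mathrm{Ob}$, the matrix $Z$ is normal to the manifold at $X^+$. Hence $g(X^+)$ is the tangential projection of $Z^+-Z$. On $\mathrm{Gr}$, the columns of $YX$ lie in the span of $X^+$, so
$$g(X^+)=(I-X^+X^{+\top})\{(Y^+-Y)X^++Y\Delta X\}.$$
In all cases,
$$\|g(X(\tau+1))\|\le Cs_\tau\to0.\tag{7}$$
∎

## B Proof of Theorem 2

By Theorem 1, every accumulation point is a zero of $g$ in $S_0$. It remains to prove convergence and the rates.

### B.1 Convergence of the weights

Under (B2), the sequence $w(\tau)$ has finitely many accumulation points. Since $\Delta w\to0$, it converges.

Assume (L), and let $K>0$ be a Lipschitz constant of $\phi$ on $[-d_2,d_2]$. Integrating the monotone function $\phi$ gives $D(u',u)\ge(\phi(u')-\phi(u))^2/(2K)$. Put $r_\tau=\lim_kf(X(k))-f(X(\tau))$.

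The accumulation set is compact, and $f$ is constant on it. Cover it by finitely many of the neighborhoods in (L). Then (5)–(7) give, for large $\tau$,
$$r_\tau-r_{\tau+1}\ge cs_\tau^2,\qquad r_\tau^\theta\le Cs_{\tau-1}.\tag{8}$$
If some $r_\tau$ vanishes, then $s_k=0$ for all $k\ge\tau$. Otherwise, concavity yields $r_\tau^{1-\theta}-r_{\tau+1}^{1-\theta}\ge cs_\tau^2/s_{\tau-1}$, and therefore
$$2s_\tau\le s_{\tau-1}+C(r_\tau^{1-\theta}-r_{\tau+1}^{1-\theta}).$$
Summing gives
$$\sum_{k\ge\tau}s_k\le s_{\tau-1}+Cr_\tau^{1-\theta}\le Cr_{\tau-1}^{1-\theta}.\tag{9}$$
In particular, $w(\tau)$ converges.

From (8) we also have $r_{\tau+1}^{2\theta}\le C(r_\tau-r_{\tau+1})$. This recursion implies geometric decay if $\theta=1/2$, and $r_\tau=O(\tau^{-1/(2\theta-1)})$ otherwise (Attouch and Bolte, 2009). So the tails in (9) have the rates stated in the theorem.

Below, $w^*=\lim w(\tau)$ and $Z^*=\sum_iw_i^*X_i$.

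### B.2 Proof for the oblique manifold

Let $\Omega$ be the accumulation set of $X(\tau)$. Every $V\in\Omega$ maximizes $\langle Z^*,\cdot\rangle$ and satisfies $a_i\phi(\langle V,X_i\rangle)=w_i^*$.

Consider a subsequence $\tau_k$ along which $X(\tau_k)\to X$, $X(\tau_k+1)\to X'$, and the signs
$$\epsilon_i=\operatorname{sign}(w_i(\tau_k)-w_i^*)\in\{-1,0,1\}$$
are constant. Every subsequence has a further subsequence of this kind. Monotonicity of $\phi$ gives $\epsilon_i\langle X(\tau_k)-V,X_i\rangle\ge0$ for $V\in\Omega$. In the limit,
$$\epsilon_i\langle X-V,X_i\rangle\ge0\qquad(V\in\Omega).\tag{10}$$
Since $\langle Z^*,X-V\rangle=0$, computing $\langle Z(\tau_k),X-V\rangle$ in two ways gives, for every $k$,
$$\sum_j\|z_j(\tau_k)\|\,\langle x_j(\tau_k+1),x_j-v_j\rangle=\sum_i(w_i(\tau_k)-w_i^*)\langle X-V,X_i\rangle\ge0.\tag{11}$$

*The increments vanish.* Take $V=X'$. Columns with $x_j=x_j'$ contribute zero to the left side of (11). If $x_j\ne x_j'$, then $z_j(\tau_k)\neq0$ for large $k$, because the column moves. The corresponding inner product tends to $-\|x_j-x_j'\|^2/2<0$. Any such column would make the left side negative. Thus $X=X'$, and $\Delta X\to0$ along the whole sequence.

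*There are finitely many accumulation points.* Suppose that $V$ is another subsequential limit with the same sign vector. Applying (10) in both directions gives $\langle X-V,X_i\rangle=0$ whenever $\epsilon_i\ne0$. Both sides of (11) are therefore zero.

For $x_j\neq v_j$, the inner product on the left now tends to $\|x_j-v_j\|^2/2>0$. Hence $z_j(\tau_k)=0$ for all such $j$ and all large $k$. In other words, if $z_j(\tau_k)\neq0$ along the subsequence, the sign vector determines $x_j$.

Along the times with $z_j(\tau)\ne0$, the columns $x_j(\tau)$, and hence $x_j(\tau+1)$, thus have at most $3^n$ accumulation points. At all other times the column repeats its previous value. So each column has finitely many accumulation points, and it converges. ∎

### B.3 Proof for the Grassmann manifold

Let $\mathcal V$ be the sum of the spans of those $X_i$ with $a_i>0$. Since $\phi$ is bounded below by a positive constant on $[0,d_2]$, each $Y(\tau)$ has range $\mathcal V$ and is uniformly positive definite there.

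The first step is nonsingular, so the columns of $X(1)$ lie in $\mathcal V$. By induction, every later step is nonsingular and stays in $\mathcal V$. Hence $\|\Delta X\|\le C\|Y^{1/2}\Delta X\|\le Cs_\tau$ for $\tau\ge1$.

Under (L), all claims follow from (9). Under (B2), the projectors $X(\tau)X(\tau)^\top$ have vanishing increments and finitely many accumulation points, so they converge. ∎

### B.4 Proof for the Stiefel manifold

**Lemma 1.** *Suppose that $X$ maximizes $\langle Z,\cdot\rangle$ over $\mathrm{St}$. For $X'\in\mathrm{St}$ and $B=X-X'$,*
$$\|BZ^\top\|^2+\|Z^\top B\|^2\le4\|Z\|\langle Z,B\rangle.$$

*Proof.* Take a singular value decomposition $Z=\sum_k\sigma_kp_kq_k^\top$ with $\sigma_k>0$. Maximality gives $Xq_k=p_k$, and so $X^\top p_k=q_k$. With $\beta_k=1-p_k^\top X'q_k$,
$$\langle Z,B\rangle=\sum_k\sigma_k\beta_k,\qquad\|Bq_k\|^2=2\beta_k,\qquad\|B^\top p_k\|^2\le2\beta_k.$$
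Multiply the last two relations by $\sigma_k^2\le\|Z\|\sigma_k$ and sum over $k$. ∎

We first show that $Z^*\ne0$. Otherwise an accumulation point would minimize the convex function $f$ on $\mathbb R^{d_1\times d_2}$. By ascent, $X(0)$ would be a minimizer too, contradicting $Z(0)\ne0$.

Let $\mathcal I=\{i:w_i^*>0\}$. Condition (4) says that a linear map of $B$ is injective at $Z^*$. Hence, for all $Z$ near $Z^*$ and all $B$,
$$\|B\|^2\le C\Big(\|BZ^\top\|^2+\|Z^\top B\|^2+\sum_{i\in\mathcal I}\langle B,X_i\rangle^2\Big).\tag{12}$$
For large $\tau,\tau'$, put $B=X(\tau+1)-X(\tau'+1)$. Maximality gives $\langle Z(\tau'),B\rangle\le0$, so
$$\langle Z(\tau),B\rangle\le\|Z(\tau)-Z(\tau')\|\,\|B\|.$$
Combining this with Lemma 1 and (12), we obtain
$$\|X(\tau+1)-X(\tau'+1)\|\le C\|w(\tau)-w(\tau')\|+C\sum_{i\in\mathcal I}|u_i(\tau+1)-u_i(\tau'+1)|.\tag{13}$$
For $i\in\mathcal I$, we have $\phi(u_i(\tau))\to w_i^*/a_i>0$. Strict monotonicity shows that the bounded sequence $u_i(\tau)$ converges. By (13), $X(\tau)$ is Cauchy.

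If $\phi'\ge c$, then (13) with $\tau'=\tau-1$ gives $\|X(\tau+1)-X(\tau)\|\le C(s_{\tau-1}+s_\tau)$. Finite length and the rates follow from (9). ∎

## C Proof of Theorem 3

If $Z$ has full column rank, then $BZ^\top=0$ forces $B=0$. This settles the case $d_2=1$, and also every $w$ with only one positive entry.

Let $d_1=d_2=2$ and let $Z$ have rank one. In singular bases, $Z$ is a nonzero multiple of $E_{11}$ and $B$ is a multiple of $E_{22}$. If $B\ne0$, then $(X_i)_{22}=0$ whenever $w_i>0$. Orthogonality gives $(X_i)_{11}=0$, contradicting $Z_{11}\neq0$.

For the general statement, let $d_2\ge2$. There are finitely many supports of $w$, so it suffices to treat the support $\{1,\dots,m\}$ with $m\ge2$.

**An open set of full measure:** Define $\mathcal U\subset\mathrm{St}^m$ as follows.

- For $m=2$, require $\operatorname{rank}(X_1+X_2)\ge d_2-1$.
- For $m\ge3$, require that every symmetric matrix commuting with both $X_1^\top X_2$ and $X_1^\top X_3$ be scalar.

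The complement of $\mathcal U$ is defined by the vanishing of minors. Thus $\mathcal U$ is open, and it has full measure provided it meets every connected component.

The manifold $\mathrm{St}$ is connected if $d_1>d_2$. Otherwise its two components are distinguished by the determinant. It therefore suffices to find examples $X_2=X_1A$ and $X_3=X_1A'$, where $A,A'\in\mathrm O(d_2)$ have any prescribed determinants.

For $m=2$, take $A=\mathrm{diag}(\pm1,1,\dots,1)$. For $m\ge3$, let $A$ be either $\mathrm{diag}(-1,1,\dots,1)$ or the rotation by $\pi/2$ in the first coordinate plane. Any symmetric $P$ commuting with $A$ has $e_1$ as an eigenvector. Let $A'$ be a cyclic coordinate shift, with one sign chosen to give the required determinant. If $P$ also commutes with $A'$, all coordinate vectors are eigenvectors with the same eigenvalue. So $P$ is scalar.

**Transversality:** For $1\le r<d_2$, let $\mathcal R_r$ be the manifold of matrices of rank $r$. Its normal space at $Z$ is $\{B:BZ^\top=0,\ Z^\top B=0\}$. We claim that
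$$F:\mathcal U\times(0,\infty)^m\to\mathbb R^{d_1\times d_2},\qquad F(X_1,\dots,X_m,w)=\sum_iw_iX_i$$
is transverse to $\mathcal R_r$.

If not, some nonzero normal vector $B$ at a value $Z\in\mathcal R_r$ is orthogonal to the image of $dF$. Varying $w_i$ gives $\langle B,X_i\rangle=0$. Varying $X_i$ shows that $B$ is normal to $\mathrm{St}$ at $X_i$. Thus
$$B=X_iS_i,\qquad S_i=S_i^\top,\qquad\mathrm{tr}\,S_i=0\qquad(i\le m).$$

Suppose that $m=2$. A nonzero symmetric matrix of trace zero has rank at least two, so $ZB^\top=0$ gives $\dim\ker Z\ge2$. For $0\ne v\in\ker Z$, taking norms in $w_1X_1v=-w_2X_2v$ gives $w_1=w_2$. This contradicts the definition of $\mathcal U$.

Suppose that $m\ge3$, and let $P=B^\top B$. Then $P=S_i^2$ and $BB^\top=X_iPX_i^\top$ for every $i$. Consequently,
$$X_1^\top X_jP=X_1^\top BB^\top X_j=PX_1^\top X_j .$$
So $P$ is a nonzero scalar matrix, and $B$ has full column rank. Then $BZ^\top=0$ gives $Z=0$, a contradiction.

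The parametric transversality theorem states that almost every member of a smooth family is transverse to a submanifold if the total map is (Guillemin and Pollack, 1974, Chapter 2). Thus, for almost all data, $w\mapsto\sum_iw_iX_i$ is transverse to every $\mathcal R_r$. This is exactly (4) for the chosen support. ∎

## D Proof of Theorem 4

Let $W\subset\mathbb R^n$ be the open set on which $\sum_iw_iX_i$ has full rank. For $w\in W$, let $P(w)$ be its polar factor, and put $U(w)=(\langle P(w),X_i\rangle)_i$. Both maps are smooth and semialgebraic.

The graph $\Gamma$ of $U$ has dimension $n$. Its frontier $\overline\Gamma\setminus\Gamma$ therefore has dimension less than $n$ (Bochnak et al., 1998, Proposition 2.8.13). Define the locally Lipschitz maps
$$\Psi(w,u)=(w_i/\phi(u_i))_i,\qquad\Phi(w)=\Psi(w,U(w)).$$
The set $\Psi(\overline\Gamma\setminus\Gamma)$ is null in $\mathbb R^n$. By Rademacher's theorem and the area formula, so is the image under $\Phi$ of the points where $\Phi$ has no derivative or a singular one. Take $a$ outside these two null sets.

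The pairs $(w(\tau),u(\tau+1))$ lie in $\Gamma$, and the weights are bounded away from zero. Since $\Phi(w(\tau))_i=a_iw_i(\tau)/w_i(\tau+1)$, Theorem 1 gives
$$\|\Phi(w(\tau))-a\|\le Cs_\tau\to0.$$
Every accumulation point $(\bar w,\bar u)$ of these pairs has $\Psi(\bar w,\bar u)=a$, so it belongs to $\Gamma$. Hence $\bar w\in W$, $\Phi(\bar w)=a$, and $d\Phi(\bar w)$ is invertible. Near $\bar w$, this gives
$$\|w-\bar w\|\le C\|\Phi(w)-a\|.$$
The accumulation set of $w(\tau)$ is thus compact and discrete, hence finite. It follows that $w(\tau)\to w^*\in W$ and $X(\tau)\to X^*=P(w^*)$. By Theorem 1, $g(X^*)=0$. For large $\tau$,
$$\|X(\tau+1)-X^*\|\le C\|w(\tau)-w^*\|\le Cs_\tau.$$
Convexity of $f$ and maximality of $X(\tau+1)$ now give
$$r_{\tau+1}\le\langle Z^*,X^*-X(\tau+1)\rangle\le\langle Z^*-Z(\tau),X^*-X(\tau+1)\rangle\le Cs_\tau^2.$$
The first inequality in (8) used only the Lipschitz continuity of $\phi$. Therefore $r_{\tau+1}\le C(r_\tau-r_{\tau+1})$. So $r_\tau$, $s_\tau$ and $\|X(\tau)-X^*\|$ all decay geometrically. ∎

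## E Proof of Theorem 5

We first build a quadratic model that ignores one entry of $X$. A small smooth change of the profile then makes this entry alternate in sign.

Put $E=E_{d_1d_2}$, $\Pi=\sum_{j<d_2}E_{jj}$ and $\Sigma=\mathrm{St}\cap E^\perp$. Let $G(t)$ rotate the first coordinate plane of $\mathbb R^{d_1}$ by $t$, and set $R(t)=G(t)\Pi$. The matrix $J=R'(0)$ equals $E_{21}$ if $d_2=2$, and $E_{21}-E_{12}$ otherwise.

### E.1 Data and coefficients

Through its last column, $\Sigma$ is an analytic bundle over the connected sphere $S^{d_1-2}$, with fiber $\mathrm{St}(d_1-1,d_2-1)$. It is connected unless $d_1=d_2$, when the determinant distinguishes its two components.

Each component contains a frame of coordinate vectors with first column $e_2$ and last column $\pm e_1$. At such a frame $\langle X,J\rangle=1$. By analyticity, $\langle X,J\rangle\ne0$ on a dense open subset of $\Sigma$. On that subset, $\langle X,\Pi\rangle$ is nowhere locally constant, since its derivative along $G(t)X$ is $-\langle X,J\rangle$. We can therefore choose, point by point, a countable dense set $\mathcal D\subset\Sigma$ on which $\langle\cdot,\Pi\rangle$ is injective and $\langle\cdot,J\rangle$ never vanishes.

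Let $\nu$ be a finite measure with support $\Sigma$ that is invariant under sign changes of rows and columns. Its odd moments vanish, as do the mixed second moments of distinct entries. The numbers $q_{jk}=\int X_{jk}^2\,d\nu$ are positive, except that $q_{d_1d_2}=0$. By adding masses on sign orbits of coordinate frames, we arrange that $q_{1d_2},\dots,q_{d_1d_2}$ are distinct.

Fix $\varepsilon>0$ so small that $1+\varepsilon\sum_{j<d_2}X_{jj}/q_{jj}$ is positive on $\Sigma$. Multiplying $\nu$ by this density gives a measure with first moment $\varepsilon\Pi$ and unchanged second moments.

We replace this measure by a finitely supported one, using the convexity argument of Tchakaloff (1957). Let $m(X)=(X,X\otimes X)$, and let $\bar m$ be its integral. A linear functional that is nonnegative on $m(\Sigma)$ and nonpositive at $\bar m$ vanishes on $m(\Sigma)$, because the measure has full support. Hence $\bar m$ lies in the relative interior of the closed convex cone generated by $m(\Sigma)$. The convex cone generated by $m(\mathcal D)$ has the same closure, and so the same relative interior.

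Thus $\bar m=\sum_ia_im(X_i)$ for finitely many distinct $X_i\in\mathcal D$ and positive $a_i$. With $\circ$ denoting the entrywise product,
$$\sum_ia_iX_i=\varepsilon\Pi,\qquad\sum_ia_i\langle X,X_i\rangle X_i=q\circ X.$$
In particular, the $X_i$ span $E^\perp$.

### E.2 A quadratic model

For small $\mu>0$, let $\phi_0(u)=1/\varepsilon+\mu u$ on $[-d_2-1,d_2+1]$. Extend it smoothly to $\mathbb R$ with positive values and positive derivative. Up to a constant, its objective on $\mathrm{St}$ is
$$f_0(X)=\langle\Pi,X\rangle+\frac\mu2\sum_{j,k}q_{jk}X_{jk}^2,\qquad\nabla f_0(X)=\Pi+\mu\,q\circ X.$$
The linear term equals $d_2-1-\frac12\sum_{j<d_2}\|x_j-e_j\|^2$. It is maximal on the sphere
$$\mathcal S=\{\Pi+ye_{d_2}^\top:\ \|y\|=1,\ y\perp e_1,\dots,e_{d_2-1}\},$$
and its Hessian is negative definite normal to $\mathcal S$. On $\mathcal S$, the quadratic sum is a constant plus $h(y)=\sum_{j\ge d_2}q_{jd_2}y_j^2$. The coefficients are distinct, so $h$ has only nondegenerate critical points.

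Fix a thin compact tubular neighborhood $\mathcal N$ of $\mathcal S$, with coordinates $(y,\xi)$. For small $\mu$, the implicit function theorem gives a unique solution $\xi(y,\mu)=O(\mu)$ of $\partial_\xi f_0=0$. The reduced function is a constant plus $\frac\mu2\{h(y)+O(\mu)\}$, with the error measured in $C^2$. Hence every critical point of $f_0$ in $\mathcal N$ is nondegenerate. For small $\mu$, we also have
$$\sup_{X\in\mathrm{St}\setminus\mathcal N}f_0(X)<f_0(\Pi\pm E).\tag{14}$$

Since $q_{d_1d_2}=0$, the gradient at $R(t)\pm E$ does not depend on the sign. Polar decomposition of its leading block gives
$$\nabla f_0(R(t)\pm E)=R(T(t))H(t).\tag{15}$$
Here $H(t)$ is symmetric, its last row and column vanish, and its leading block is $I+O(\mu)$. The angle is determined by
$$\tan T(t)=\begin{cases}\dfrac{\mu q_{21}\sin t}{1+\mu q_{11}\cos t},&d_2=2,\\[3mm] \dfrac{\mu(q_{12}+q_{21})\sin t}{2+\mu(q_{11}+q_{22})\cos t},&d_2\ge3.\end{cases}$$
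Fix $\mu$ so small that, in addition, the leading block of $H(t)$ is at least $\frac23I$ and $\lambda=T'(0)\in(0,1)$. For small $t_0>0$, the sequence $t_{\tau+1}=T(t_\tau)$ is positive and satisfies $t_{\tau+1}/t_\tau\to\lambda$.

### E.3 An alternating trajectory

Let $\delta_\tau=e^{-\tau^2}$. Let $Q_\tau$ be the rotation in the coordinate plane $(1,d_1)$ whose last row is $(-(-1)^\tau\sin\delta_\tau,0,\dots,0,\cos\delta_\tau)$. Define
$$X(\tau)=Q_\tau\{R(t_\tau)+(-1)^\tau E\}\in\mathrm{St}.$$
The even and odd terms converge to $\Pi+E$ and $\Pi-E$, respectively.

With $\delta=\delta_{\tau+1}$ and $\eta=\frac\delta2\tan\delta\,\cos t_{\tau+1}$, put
$$H_\tau=H(t_\tau)+\frac\delta2(e_1e_{d_2}^\top+e_{d_2}e_1^\top)+\eta\,e_{d_2}e_{d_2}^\top,\qquad Z_\tau=X(\tau+1)H_\tau.$$
The Schur complement of the leading block of $H_\tau$ is at least $\eta-\frac38\delta^2=(\frac18+o(1))\delta^2$. So for large $\tau$, $H_\tau$ is positive definite. Then $Z_\tau$ has full rank, and its polar factor is $X(\tau+1)$. Moreover,
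$$\langle Z_\tau,E\rangle=(-1)^{\tau+1}\Big(-\frac\delta2\sin\delta\cos t_{\tau+1}+\eta\cos\delta\Big)=0.$$
By (15), the difference $Z_\tau-\nabla f_0(X(\tau))$ is $O(\delta_\tau)$. It lies in $E^\perp$, which the data span. A fixed linear right inverse therefore gives
$$Z_\tau=\sum_ia_i\{\phi_0(u_i(\tau))+\beta_{i\tau}\}X_i,\qquad\beta_{i\tau}=O(\delta_\tau).\tag{16}$$

### E.4 The profile

We have
$$u_i(\tau)=\langle X_i,\Pi\rangle+\langle X_i,J\rangle t_\tau+o(t_\tau).$$
The limits are distinct for different $i$, the slopes are nonzero, and $t_{\tau+1}/t_\tau\to\lambda<1$. Hence, for some $\kappa>0$ and all large $\tau_0$, the intervals with centers $u_i(\tau)$ and radii $\kappa t_\tau$, $\tau\ge\tau_0$, are pairwise disjoint.

Take a smooth function $\chi$ supported in $(-1,1)$ with $\chi(0)=1$, and set
$$\phi(u)=\phi_0(u)+\sum_i\sum_{\tau\ge\tau_0}\beta_{i\tau}\,\chi\Big(\frac{u-u_i(\tau)}{\kappa t_\tau}\Big).$$
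For every $k$, the series $\sum_\tau\delta_\tau t_\tau^{-k}$ converges. So $\phi$ is smooth, and $\phi-\phi_0\to0$ in every $C^k$ norm as $\tau_0\to\infty$. For large $\tau_0$, both $\phi$ and $\phi'$ are positive. Let $\varphi$ be a primitive of $\phi$.

By (16), $\nabla f(X(\tau))=Z_\tau$ for $\tau\ge\tau_0$. Thus the alternating sequence is exactly the trajectory of (1) started at $X(\tau_0)$. This proves properties 1 and 3.

Finally, up to an additive constant, $f\to f_0$ in $C^2(\mathrm{St})$ as $\tau_0\to\infty$. For large $\tau_0$, (14) therefore gives $S_0\subset\mathcal N$. Having only nondegenerate critical points on the compact set $\mathcal N$ is an open condition in $C^2$. Such points are isolated, so there are finitely many. This proves property 2. ∎
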